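# Efficient Online Multiclass Prediction on Graphs via Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the mistake bound of Rakhlin and Sridharan for online multi-class prediction on graphs in linear time per round. The argument follows a single squared distance and needs neither surrogate losses nor admissible relaxations. It also improves the bound: the factor $2(1-1/k)$ on the benchmark and the factor $\sqrt2$ on the remainder both become $1$. Since our update differs from theirs, we also give a direct proof of the original bound for the original algorithm.

## 1 Introduction

Suppose the $n$ nodes of a known network are presented one at a time. We guess which of $k\ge2$ classes the current node belongs to, and then learn the answer. We hope to make few mistakes whenever the true labels are close to a labeling that varies little across edges.

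To make this precise, encode the classes by the standard basis vectors $e_1,\dots,e_k$, and a labeling by a $k\times n$ matrix $f$ whose $t$th column $f_t$ is the class of node $t$. Let $L$ be a symmetric positive semidefinite $n\times n$ matrix, such as the graph Laplacian, and let $\kappa>0$. Define

$$F_\kappa=\left\{\text{labelings } f:\ \mathrm{trace}(fLf^\top)\le\kappa\right\},\qquad M=\left(\frac{1}{2\kappa}L+\frac1{2n}I_n\right)^{-1}.$$

For a sequence of labels $\mathbf y=(y_1,\dots,y_n)$ and an algorithm $\mathcal A$ with randomized predictions $\widehat y_t$, we compare

$$\mu_{\mathcal A}(\mathbf y)=\mathbb E\left[\frac1n\sum_{t=1}^n\mathbf 1\{\widehat y_t\ne y_t\}\right]\quad\text{with}\quad \mathrm{d_H}(\mathbf y,F_\kappa)=\inf_{f\in F_\kappa}\frac1n\sum_{t=1}^n\mathbf 1\{f_t\ne y_t\}.$$

The main theorem of Rakhlin and Sridharan [9, Theorems 2 and 6] provides an algorithm with

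$$\mu_{\mathcal A}(\mathbf y)\le 2\left(1-\frac1k\right)\mathrm{d_H}(\mathbf y,F_\kappa)+\frac1n\sqrt{2\cdot\mathrm{trace}(M)}\qquad\text{for all }\mathbf y.\tag{1}$$

For fixed $k$, it takes $O(n)$ time per round once $M$ has been computed. Earlier methods [8], based on a lemma of Cover [1], have leading constant $1$, but on each round they must optimize over the benchmark set or a convex superset of it.

The proof of (1) in [9] constructs a score-dependent surrogate loss, calibrates a rescaled hinge loss against the zero-one loss, linearizes, and solves the resulting game through an admissible relaxation. Subsequent work on large graphs [10, 5] retains this machinery, and we know of no other proof.

Is the machinery needed? The probability of a mistake is already linear in the predicted distribution, so one would like to run gradient descent on a matrix of scores. The difficulty is that scores need not be probabilities, and projecting all $n$ columns onto the simplex, in the norm suited to $F_\kappa$, is a large quadratic program. However, only the *current* column has to be a probability vector, and enforcing this one constraint is a rank-one update.

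The ingredients of this approach are known. The telescoping of squared distances is the standard analysis of online gradient descent [11]. Perceptron and projection updates in a Laplacian norm appear in [4, 3]. The idea of projecting only onto the constraint of the current example is used by Hazan, Kale and Shalev-Shwartz [2] and by Luo et al. [6], whose Lemma 1 is the scalar counterpart of our projection step. The matrix $M$ and the rule for turning scores into probabilities are those of [8, 9]. Our contribution is the observation that these ideas suffice for (1), and in fact give more.

Sections 2 and 3 contain the complete proof. Section 4 treats the particular algorithm of [9]. No outside result is used. The outcome may be summarized as follows.

**Theorem 1** (Informal, see Theorems 4 and 5)**.** *For every $k\ge2$, an algorithm with the same running time as that of [9] attains*

$$\mu_{\mathcal A}(\mathbf y)\le \mathrm{d_H}(\mathbf y,F_\kappa)+\frac1n\sqrt{\mathrm{trace}(M)},$$

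*which implies (1). The algorithm of [9] itself satisfies (1).*

## 2 Projection onto the Simplex

We begin with a single round, writing $|\cdot|$ for the Euclidean norm on $\mathbb R^k$. If $\widehat y$ is drawn from a distribution $q$, then for any two classes $y$ and $e$,

$$\mathbb E\,\mathbf 1\{\widehat y\ne y\}-\mathbf 1\{e\ne y\}=(1-y^\top q)-(1-y^\top e)=y^\top(e-q).\tag{2}$$

Given scores $\psi\in\mathbb R^k$, define the distribution $q=\Pi(\psi)$ by

$$q(i)=\max\{\psi(i)-\tau,\,0\},\tag{3}$$

where $\tau$ is chosen so that the coordinates sum to one. This is the Euclidean projection onto the simplex, and it has the usual property of a projection.

**Lemma 2.** *If $q=\Pi(\psi)$, then $|q-e|\le|\psi-e|$ for every class $e$.*

*Proof of Lemma 2.* Every coordinate of $\psi-q$ is at most $\tau$, with equality on the support of $q$. Hence $(\psi-q)^\top(q-e)\ge\tau-\tau=0$. Now expand $|(\psi-q)+(q-e)|^2$. $\square$

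## 3 Prediction on a Network

We equip the $k\times n$ matrices with the inner product $\langle V,W\rangle=\mathrm{trace}(VM^{-1}W^\top)$ and the associated norm $\|\cdot\|$. A labeling has $n$ columns of unit length, and so

$$\|f\|^2=\frac{\mathrm{trace}(fLf^\top)}{2\kappa}+\frac{n}{2n}\le1\qquad\text{for all }f\in F_\kappa.\tag{4}$$

### 3.1 Updating the Scores at One Node

Let $m_t$ be the $t$th row of $M$, and let $W_t$ denote the $t$th column of a matrix $W$. Note that $M_{tt}>0$, since $M$ is positive definite. For $a\in\mathbb R^k$, adding the rank-one matrix $a\,m_t$ to $W$ moves column $t$ by $M_{tt}a$. The other columns move too, but the change in norm can be read off from column $t$ alone.

**Lemma 3.** *For any $W\in\mathbb R^{k\times n}$ and $a\in\mathbb R^k$, we have $\langle a\,m_t,W\rangle=a^\top W_t$ and*

$$\|W+a\,m_t\|^2-\|W\|^2=2a^\top W_t+M_{tt}|a|^2=\frac{|W_t+M_{tt}a|^2-|W_t|^2}{M_{tt}}.\tag{5}$$

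*Proof of Lemma 3.* The first claim holds because $m_tM^{-1}$ is the $t$th row of $I_n$. In particular, $\|a\,m_t\|^2=M_{tt}|a|^2$. Expanding the squares gives (5). $\square$

### 3.2 The Algorithm

On each round, the method moves the current column to its projection and then takes a step in the direction of the observed label.

---

**Algorithm 1** Prediction with Projections

**input** Matrix $L$, parameter $\kappa$

1. Compute $M$. Set $\eta=1/\sqrt{\mathrm{trace}(M)}$ and $W=0\in\mathbb R^{k\times n}$.
2. For $t=1,\dots,n$:
   - Set $\psi_t=W_t$ and $q_t=\Pi(\psi_t)$.
   - Predict $\widehat y_t\sim q_t$ and observe $y_t$.
   - Update $W\leftarrow W+a_tm_t$, where $a_t=\dfrac{q_t-\psi_t}{M_{tt}}+\eta\,y_t$.

---

A round costs $O(nk)$ operations and one evaluation of (3), which can be done by sorting $k$ numbers. If we store the vectors $a_j$ instead of $W$, the scores $\psi_t=\sum_{j<t}M_{jt}a_j$ cost $O(tk)$ operations, exactly as in [9].

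**Theorem 4.** *For every $k\ge2$ and every sequence $\mathbf y$, Algorithm 1 satisfies*

$$\mu_{\mathcal A}(\mathbf y)\le \mathrm{d_H}(\mathbf y,F_\kappa)+\frac1n\sqrt{\mathrm{trace}(M)}.$$

*Proof of Theorem 4.* Fix $f\in F_\kappa$. Round $t$ moves column $t$ of $W$ from $\psi_t$ to $q_t+\eta M_{tt}y_t$. By (5), applied to $W-f$, it changes $\|W-f\|^2$ by

$$\frac{|q_t-f_t+\eta M_{tt}y_t|^2-|\psi_t-f_t|^2}{M_{tt}}\ \le\ \eta^2M_{tt}-2\eta\,y_t^\top(f_t-q_t),$$

where we expanded the first square and used Lemma 2. The quantity $\|W-f\|^2$ is at most $1$ at the start, by (4), and is nonnegative at the end. Therefore

$$\sum_{t=1}^n y_t^\top(f_t-q_t)\le\frac{1+\eta^2\,\mathrm{trace}(M)}{2\eta}=\sqrt{\mathrm{trace}(M)}.$$

By (2), the left side is the expected number of mistakes of the algorithm minus the number of mistakes of $f$. $\square$

The constant in front of $\sqrt{\mathrm{trace}(M)}$ cannot be lowered uniformly in $n$ and $k$. Take the Laplacian of the complete graph and $\kappa=n^2$. Its eigenvalues are $0,n,\dots,n$, so $F_\kappa$ contains every labeling and $\mathrm{trace}(M)=n(n+1)$. The bound of Theorem 4 is then $\sqrt{1+1/n}$, while every algorithm errs at rate $1-1/k$ on uniformly random labels.

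## 4 The Original Algorithm

Theorem 4 shows that (1) is attainable in linear time per round. Theorem 6 of [9] asserts (1) for one specific algorithm, and we now verify that statement directly from (3), (4) and Lemma 3.

That algorithm also predicts $\widehat y_t\sim q_t=\Pi(\psi_t)$, but with different scores. Let $S$ be the support of $q_t$, with size $s$ and indicator vector $\mathbf 1_S$, and let $e_r$ be any class of largest score. After observing $y_t$, it forms

$$\nabla_t=\begin{cases}\frac1s\mathbf 1_S-y_t&\text{if }y_t\in S,\\[2pt] \frac{s}{s+1}(e_r-y_t)&\text{if }y_t\notin S.\end{cases}\tag{6}$$

In both cases $|\nabla_t|^2\le2$. Its scores are given by

$$V^{(t)}=-\sum_{j\le t}\nabla_jm_j,\qquad R_t=\Big(\|V^{(t)}\|^2+2\sum_{j>t}M_{jj}\Big)^{1/2},\qquad \psi_t=\frac{V^{(t-1)}_t}{R_{t-1}}.\tag{7}$$

These are equations (20), (22) and (30) of [9], with $D^2=2$, in our notation. The pseudocode in [9] has $k$ in place of this $2$; Appendix A shows that this must be read as a misprint.

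The quantity $R_t$ is the potential of [9] and is built into the algorithm, so the proof below shares it, along with the elementary estimates on (6). We use it as in the classical analysis of the Perceptron [7], with no surrogate loss and no minimax problem.

**Theorem 5** ([9, Theorem 6])**.** *For every $k\ge2$, the algorithm defined by (6) and (7) satisfies (1).*

*Proof of Theorem 5.* Fix $f\in F_\kappa$. By (5) and $|\nabla_t|^2\le 2$,

$$2R_{t-1}\nabla_t^\top\psi_t\le R_{t-1}^2-R_t^2\le2R_{t-1}(R_{t-1}-R_t).$$

Divide by $2R_{t-1}>0$ and sum over $t$. By Lemma 3, Cauchy–Schwarz and (4),

$$\sum_{t=1}^n\nabla_t^\top(\psi_t-f_t)\le R_0-R_n+\langle V^{(n)},f\rangle\le R_0=\sqrt{2\cdot\mathrm{trace}(M)}.\tag{8}$$

The coordinates of $\nabla_t$ sum to zero and are positive only on $S$, where $\psi_t-q_t$ takes its largest value $\tau$. Hence $\nabla_t^\top q_t\le\nabla_t^\top\psi_t$, and (8) remains true with $q_t$ in place of $\psi_t$.

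Let $\delta_t=\mathbf 1\{f_t\ne y_t\}$. If $y_t\in S$, then

$$\nabla_t^\top(q_t-f_t)\ge\Big(\frac1s-y_t^\top q_t\Big)-\Big(\frac1s-1+\delta_t\Big)=1-y_t^\top q_t-\delta_t.$$

If $y_t\notin S$, then $y_t^\top q_t=0$, $q_t(r)\ge1/s$ and $e_r^\top f_t\le\delta_t$, so

$$\nabla_t^\top(q_t-f_t)\ge\frac{s}{s+1}\Big(\frac1s+1-2\delta_t\Big)=1-y_t^\top q_t-\frac{2s}{s+1}\,\delta_t.$$

In the second case $s\le k-1$, so in both cases the coefficient of $\delta_t$ is at most $2(1-1/k)$. Since $1-y_t^\top q_t$ is the probability of a mistake on round $t$, summing over $t$ gives (1). $\square$

## 5 Summary and Future Directions

The guarantee of [9] follows from one projection inequality and one expansion of a square. Projecting the current column keeps the loss linear, which removes the surrogate and its calibration (Lemmas 3 and 4 of [9]) and, with them, the factor $2(1-1/k)$. The squared distance to the benchmark labeling takes the place of the admissible relaxation (Lemma 5 of [9]). The proof of Theorem 4 has no case analysis and is the same for all $k$.

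The graph enters only through (4), so Theorem 4 holds for any positive definite $M$ and any set of labelings in the corresponding unit ball. It would be interesting to find equally cheap updates for benchmark sets that are poorly approximated by an ellipsoid.

## A The Constant in the Original Pseudocode

This appendix is not needed for the proofs above. Line 5 of the pseudocode in [9] uses $k\sum_{j>t}M_{jj}$ where (7) has $2\sum_{j>t}M_{jj}$. The two versions agree for $k=2$. For general $k$, the proof of Theorem 5 applies unchanged to the printed version and gives (1) with $\sqrt{k\cdot\mathrm{trace}(M)}$ in place of $\sqrt{2\cdot\mathrm{trace}(M)}$.

The bound (1) itself fails for the printed version when $k$ is large. Take the complete graph on $n=5$ nodes, $\kappa=1$, and a constant sequence $\mathbf y$. Then $\mathrm{d_H}(\mathbf y,F_\kappa)=0$ and $\mathrm{trace}(M)=10+20/13<12$, so the right side of (1) is below $\sqrt{24}/5<1$ for every $k$.

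On the other hand, the numerator of $\psi_t$ has norm bounded independently of $k$, and the denominator is at least $\sqrt{kM_{tt}}$. Hence $|\psi_t|\to0$ as $k\to\infty$. From $\sum_i(\psi_t(i)-\tau)\le1$ we get $-\tau\le|\psi_t|+1/k$, so every coordinate of $q_t$ is at most $2|\psi_t|+1/k$. Thus $\mu_{\mathcal A}(\mathbf y)\to1$.
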